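\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\top}
\newcommand{\I}{\mathbf{I}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\x}{{\scriptstyle \X}}
\newcommand{\y}{{\scriptstyle \Y}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bm}[1]{\begin{bmatrix}#1\end{bmatrix}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Short Proofs for Data-Driven Hierarchical Control and Topology
Co-Design of Linear Networked Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns networks of discrete-time linear subsystems that are known
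only through input-state-output data, recorded under quadratically bounded
process disturbances. Welikala, Song, Lin and Antsaklis showed that, once local
feedback makes the subsystems dissipative, any solution of a certain linear
matrix inequality (LMI) problem gives a distributed controller and a topology
that make the network dissipative for all models consistent with the data. We
prove this result by evaluating the LMI at one explicit vector. The value is
the network supply rate, minus a weighted sum of the subsystem supply rates,
minus two terms that the disturbance bound makes nonnegative. No Schur
complement, matrix S-lemma or model-based design result is needed. The same
method proves the accompanying local and model-based design results. We also
show that, for full-rank data that leave at least one subsystem model
undetermined, the global LMI forces the distributed gain to be zero. We
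therefore give a smaller LMI that has the same guarantee and accepts every
solution of the original one. An example shows that it can certify nonzero
links under model uncertainty.
\end{abstract}

\section{Introduction}

In networked systems such as microgrids, platoons and supply chains, a designer
must choose both the controllers and the links over which they communicate.
Dissipativity theory allows this task to be split in two. Local controllers
first give each subsystem a supply rate, and the links are then chosen so that
a weighted sum of these rates stays below the supply rate required of the
network. The underlying summation argument is classical
\cite{Willems1972,Moylan1978,Arcak2016}. It was developed into an LMI method
for synthesizing the interconnection in \cite{Welikala2022,Welikala2025}.

When only disturbed trajectories are available, a design has to work for every
model that could have produced them. These models are described by a quadratic
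matrix inequality (QMI), and the matrix S-lemma
\cite{vanWaarde2022,vanWaardeQMI} is the usual way to derive LMIs from that
description. It is applied in \cite{Nguyen2025} to make a single system
dissipative by feedback. For networks, \cite{Steentjes2021} treats
$\mathcal{H}_\infty$ analysis and distributed synthesis, and \cite{Nakano2025}
treats decentralized stabilization. In both, the graph is not a design
variable.

The closest work is that of Welikala, Song, Lin and Antsaklis \cite{Source},
who combine the two lines of research. Their development ends in a data-driven
co-design result \cite[Prop.~8]{Source}, which we regard as their main theorem.
Its proof, the only one known to us, starts from a model-based result
\cite[Prop.~4]{Source}. That result rests, through \cite[Co.~3]{Source}, on an
interconnection synthesis theorem imported from \cite{Welikala2025}. The proof
then applies two congruences and a Schur complement, lifts the outcome to a QMI
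in three copies of the unknown parameters, lifts the data constraints to match,
invokes the matrix S-lemma, and takes a second Schur complement.

Here we replace this chain with one scalar identity, which leads from the final
LMI directly to the dissipation inequality. The ingredients are standard. We
add storage functions as in \cite{Willems1972,Moylan1978}, substitute the data
equation into the disturbance bound as in \cite{vanWaarde2022}, and discard
nonnegative multiplier terms, which is the elementary direction of the
S-procedure \cite{Boyd1994}. Our part is the choice of test vectors, which
makes all the intermediate matrix inequalities unnecessary.

\paragraph*{\textbf{Contributions}}
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Prop.~8]{Source}
(Prop.~\ref{Pr:Main}). It depends only on the two elementary lemmas of
Sec.~\ref{Sec:Prelim}.
\item We prove the other design results, \cite[Props.~3--7]{Source}, in the
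same way. Like the main theorem, they assert that a feasible point yields a
valid design, and this is the implication we prove.
\item We show that the global LMI of \cite{Source} admits no links when the
data have full rank and some subsystem has two consistent models
(Prop.~\ref{Pr:Zero}). We give a smaller and less restrictive LMI with the same
guarantee (Prop.~\ref{Pr:Reduced}).
\end{enumerate}

\paragraph*{\textbf{Organization}}
Section~\ref{Sec:Prelim} fixes the setting. Sections~\ref{Sec:Model} and
\ref{Sec:Data} treat the model-based and the data-driven designs,
Sec.~\ref{Sec:Example} gives an example, and Sec.~\ref{Sec:Conclusion}
concludes. For the main theorem alone, the reader can go from
Sec.~\ref{Sec:Prelim} straight to Sec.~\ref{SubSec:Main}.

\paragraph*{\textbf{Notations}}
Let $\N_N\triangleq\{1,\ldots,N\}$. We write $(a,b,\ldots)$ for the column
obtained by stacking $a,b,\ldots$, and a vector without a subsystem index is
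the stack of its indexed versions. For symmetric $M$, we put
$M[\xi]\triangleq\xi^\T M\xi$ and $M[a,b]\triangleq M[(a,b)]$. The statements
$M>0$ and $M\geq0$ include symmetry, $\star$ marks a block fixed by symmetry,
and $\mathcal{H}(A)\triangleq A+A^\T$. Time arguments are dropped, and $x^+$
stands for $x(t+1)$.

\section{Preliminaries}\label{Sec:Prelim}

\subsection{Dissipativity of Networked Systems}

\begin{definition}
Let $\X=[\X^{kl}]_{k,l\in\N_2}$ be symmetric. A system with state $x$, input
$v$ and output $y$ is \emph{$\X$-dissipative} if some function $V$, with
$V(\0)=0$ and $V(x)>0$ for $x\neq\0$, satisfies $V(x^+)-V(x)\leq\X[v,y]$ along
all trajectories.
\end{definition}

The subsystems $\Sigma_i$, $i\in\N_N$, and their controllers are
\[
x_i^+=A_ix_i+B_iu_i+w_i,\qquad y_i=C_ix_i,\qquad
u_i=K_ix_i+\sum_{j\in\N_N}K_{ij}y_j .
\]
Here $K_i$ is the local gain and $K\triangleq[K_{ij}]_{i,j\in\N_N}$ is the
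distributed gain, whose nonzero blocks define the topology. Let $n_x,n_u,n_y$
be the dimensions of $x,u,y$, and let $A\triangleq\diag(A_i)$ and
$B\triangleq\diag(B_i)$. The network has input $w$ and performance output
$z=y$. It consists of the closed-loop subsystems
\begin{equation}\label{Eq:Closed}
x_i^+=(A_i+B_iK_i)x_i+v_i,\qquad y_i=C_ix_i,
\end{equation}
coupled by $v=BKy+w$. (Our $v$ is called $\tilde u$ in \cite{Source}.)

Given supply matrices $\X_i$ and weights $p_i>0$, define
\[
\X^{kl}\triangleq\diag(\X_i^{kl}),\quad
\X_p^{kl}\triangleq\diag(p_i\X_i^{kl}),\quad
\X_p\triangleq[\X_p^{kl}]_{k,l\in\N_2},\quad
\Pi\triangleq\diag(p_i\I)\in\R^{n_x\times n_x}.
\]
Then $\X_p^{11}=\Pi\X^{11}=\X^{11}\Pi$ and $\X_p^{12}=\Pi\X^{12}$. The global
designs use the variable $\bar K\triangleq[p_iK_{ij}]_{i,j\in\N_N}$, in terms
of which the coupling is
\begin{equation}\label{Eq:Coupling}
\Pi v=\Pi w+B\bar Ky .
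\end{equation}

\begin{lemma}[cf.~\cite{Willems1972,Moylan1978}]\label{Lm:Sum}
If each subsystem \eqref{Eq:Closed} is $\X_i$-dissipative, and
$\X_p[v,y]\leq\Y[w,y]$ whenever \eqref{Eq:Coupling} holds, then the network is
$\Y$-dissipative from $w$ to $z$.
\end{lemma}
\begin{proof}
With subsystem storage functions $V_i$, the function $V=\sum_ip_iV_i$ is
positive definite, and
$V(x^+)-V(x)\leq\sum_ip_i\X_i[v_i,y_i]=\X_p[v,y]\leq\Y[w,y]$.
\end{proof}

\subsection{Models Consistent with Data}

At each subsystem, $T$ samples of $x_i,x_i^+,u_i,y_i$ form the columns of known
matrices $X_i,\bar X_i,U_i,Y_i$. A symmetric matrix
$Q_{wi}=[Q_{wi}^{kl}]_{k,l\in\N_2}$ specifies the disturbance bound. The set
$\Psi_i$ of \emph{consistent models} consists of the triples $(A_i,B_i,C_i)$
for which
\begin{equation}\label{Eq:Consistent}
Y_i=C_iX_i\quad\mbox{and}\quad
\bm{\I\\W_i^\T}^\T Q_{wi}\bm{\I\\W_i^\T}\geq0,
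\quad\mbox{where } W_i\triangleq\bar X_i-A_iX_i-B_iU_i .
\end{equation}
The data-driven results of \cite{Source} are stated under the next two
assumptions. We use them only in Sec.~\ref{SubSec:Revisit}.

\begin{assumption}\label{As:Noise}
For each $i\in\N_N$, the true model lies in $\Psi_i$, and $Q_{wi}^{22}<0$.
\end{assumption}

\begin{assumption}\label{As:Rank}
For each $i\in\N_N$, the matrix $\bm{X_i^\T&U_i^\T}$ has full column rank.
\end{assumption}

The disturbance bounds enter the LMIs through
\[
\bar Q_{wi}\triangleq
\bm{\I&\bar X_i\\\0&-X_i\\\0&-U_i}Q_{wi}\bm{\I&\bar X_i\\\0&-X_i\\\0&-U_i}^\T
\]
and through the symmetric matrix $G$ defined by
\[
G[a,a',a'']\triangleq\sum_{i\in\N_N}\bar Q_{wi}[a_i,a_i',a_i''],
\qquad a,a'\in\R^{n_x},\ a''\in\R^{n_u}.
\]
Thus $G$ is $\diag(\bar Q_{wi})$ with its coordinates reordered. It is written
$E\bar Q_wE^\T$ in \cite{Source}. For a given choice of models, let
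\[
\theta_i(a_i)\triangleq(a_i,A_i^\T a_i,B_i^\T a_i),\qquad
\theta(a)\triangleq(a,A^\T a,B^\T a).
\]

\begin{lemma}[cf.~\cite{vanWaarde2022}]\label{Lm:Data}
For consistent models, $\bar Q_{wi}[\theta_i(a_i)]\geq0$ for all $a_i$, and
$G[\theta(a)]\geq0$ for all $a$.
\end{lemma}
\begin{proof}
By \eqref{Eq:Consistent},
$\bar Q_{wi}[\theta_i(a_i)]=Q_{wi}[a_i,W_i^\T a_i]\geq0$. Summing over $i$
gives the second claim.
\end{proof}

\section{Model-Based Hierarchical Design}\label{Sec:Model}

We first show the method with known models. Nothing in this section is used in
the proof of the main theorem.

\subsection{Local Controller Design}

\begin{proposition}[{\cite[Prop.~3]{Source}}]\label{Pr:ModelLocal}
Suppose that $P_i>0$, $\X_i^{22}<0$ and
\begin{equation}\label{Eq:ModelLocal}
\bm{(-\X_i^{22})^{-1}&\0&C_iP_i&\0\\
\star&P_i&A_iP_i+B_i\bar K_i&\I\\
\star&\star&P_i&P_iC_i^\T\X_i^{21}\\
\star&\star&\star&\X_i^{11}}\geq0 .
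\end{equation}
Then \eqref{Eq:Closed} with $K_i=\bar K_iP_i^{-1}$ is $\X_i$-dissipative.
\end{proposition}
\begin{proof}
Let $V_i(x_i)=P_i^{-1}[x_i]$, and evaluate the matrix at
$(\X_i^{22}y_i,\,-P_i^{-1}x_i^+,\,P_i^{-1}x_i,\,v_i)$. By \eqref{Eq:Closed},
the second block row and column contribute $V_i(x_i^+)-2V_i(x_i^+)$. The other
blocks contribute $V_i(x_i)+\X_i[v_i,y_i]$. The sum is nonnegative, as
required.
\end{proof}

\subsection{Distributed Global Controller Design}

\begin{proposition}[{\cite[Prop.~4]{Source}}]\label{Pr:ModelGlobal}
Suppose that each subsystem \eqref{Eq:Closed} is $\X_i$-dissipative, that all
$p_i>0$, and that
\begin{equation}\label{Eq:ModelGlobal}
\bm{\X_p^{11}&\0&\X^{11}B\bar K&\X_p^{11}\\
\star&-\Y^{22}&-\Y^{22}&\0\\
\star&\star&-\mathcal{H}(\X^{21}B\bar K)-\X_p^{22}&-\X_p^{21}+\Y^{21}\\
\star&\star&\star&\Y^{11}}\geq0 .
\end{equation}
Then the network with $K_{ij}=p_i^{-1}\bar K_{ij}$ is $\Y$-dissipative.
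\end{proposition}
\begin{proof}
The value of the matrix at $(-v,-y,y,w)$ is
\[
\Y[w,y]+\X_p^{11}[v]-\X_p^{22}[y]-2(\X^{11}v+\X^{12}y)^\T(\Pi w+B\bar Ky).
\]
Under \eqref{Eq:Coupling} this equals $\Y[w,y]-\X_p[v,y]$, so
Lm.~\ref{Lm:Sum} applies.
\end{proof}

\subsection{Refined Local Controller Design}\label{SubSec:Refined}

The refined design \cite[Prop.~5]{Source} takes scalar blocks
$\X_i^{kl}=\x_i^{kl}\I$ and $\Y_{ii}^{kl}=\y_{ii}^{kl}\I$. Put
$\rho_i\triangleq-\x_i^{22}>0$ and $\bar\x_i^{11}\triangleq\rho_i\x_i^{11}$.
Its dissipativity constraint is \eqref{Eq:ModelLocal} multiplied by $\rho_i$
and written in the variables $\rho_iP_i$ and $\rho_i\bar K_i$. It is therefore
covered by Prop.~\ref{Pr:ModelLocal}. The design also imposes
\begin{equation}\label{Eq:Omega}
\Omega_i\triangleq
\bm{\bar\x_i^{11}\I&\0&B_i\tilde K_{ii}&\bar\x_i^{11}\I\\
\star&-\bar\y_{ii}^{22}\I&-\bar\y_{ii}^{22}\I&\0\\
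\star&\star&\I-\mathcal{H}(B_i\hat K_{ii})&(\bar\y_{ii}^{21}-\x_i^{21})\I\\
\star&\star&\star&\bar\y_{ii}^{11}\I}\geq0
\end{equation}
in auxiliary variables $\tilde K_{ii},\hat K_{ii},\bar\y_{ii}^{kl}$. This
favors the global stage in the sense that \eqref{Eq:ModelGlobal} can hold only
if \eqref{Eq:Omega} is solvable. Indeed, take the principal submatrix of
\eqref{Eq:ModelGlobal} that belongs to $\Sigma_i$, multiply it on both sides by
$\diag(\rho_i\I,\I,\I,\rho_i\I)$, and divide by $p_i\rho_i$. The result is
$\Omega_i$ with
\[
\tilde K_{ii}=\x_i^{11}K_{ii},\quad
\hat K_{ii}=\frac{\x_i^{21}}{\rho_i}K_{ii},\quad
\bar\y_{ii}^{11}=\frac{\rho_i\y_{ii}^{11}}{p_i},\quad
\bar\y_{ii}^{21}=\frac{\y_{ii}^{21}}{p_i},\quad
\bar\y_{ii}^{22}=\frac{\y_{ii}^{22}}{p_i\rho_i}.
\]

\section{Data-Driven Hierarchical Design}\label{Sec:Data}

A data-driven LMI may not contain the unknown model, but a vector at which we
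evaluate it may. We therefore place the model in the test vector, through
$\theta_i$ or $\theta$. Lemma~\ref{Lm:Data} then gives the sign of each
multiplier term.

\subsection{Data-Driven Local Controller Design}

\begin{proposition}[{\cite[Prop.~6]{Source}}]\label{Pr:DataLocal}
Suppose that $P_i\triangleq X_i\tilde K_i>0$, $\X_i^{22}<0$, $\lambda_i\geq0$
and $\bm{Q_i&S_i\\\star&R_i}\geq0$, where
\[
Q_i\triangleq\bm{(-\X_i^{22})^{-1}&Y_i\tilde K_i&\0\\
\star&P_i&\tilde K_i^\T Y_i^\T\X_i^{21}\\\star&\star&\X_i^{11}},\quad
S_i\triangleq\bm{\0&\0&\0\\\0&P_i&\bar K_i^\T\\\I&\0&\0},\quad
R_i\triangleq\diag(P_i,\0,\0)-\lambda_i\bar Q_{wi}.
\]
Then \eqref{Eq:Closed} with $K_i=\bar K_iP_i^{-1}$ is $\X_i$-dissipative for
every model in $\Psi_i$.
\end{proposition}
\begin{proof}
Fix a model in $\Psi_i$, so that $Y_i\tilde K_i=C_iP_i$. Let
$V_i(x_i)=P_i^{-1}[x_i]$, and take
\[
q=(\X_i^{22}y_i,\,P_i^{-1}x_i,\,v_i),\qquad r=\theta_i(-P_i^{-1}x_i^+).
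\]
Then $Q_i[q]=V_i(x_i)+\X_i[v_i,y_i]$. Since $S_i^\T q=(v_i,x_i,K_ix_i)$,
\eqref{Eq:Closed} gives $q^\T S_ir=-V_i(x_i^+)$. By Lm.~\ref{Lm:Data},
$R_i[r]\leq V_i(x_i^+)$. Hence
\[
0\leq Q_i[q]+2q^\T S_ir+R_i[r]\leq\X_i[v_i,y_i]+V_i(x_i)-V_i(x_i^+).\qedhere
\]
\end{proof}

\begin{proposition}[{\cite[Prop.~7]{Source}}]\label{Pr:DataRefined}
In the scalar setting of Sec.~\ref{SubSec:Refined}, suppose that
$\bar P_i\triangleq X_i\hat K_i>0$, $\rho_i>0$, and, for $k\in\N_2$,
$\lambda_{ik}\geq0$ and $M_{ik}\triangleq\bm{Q_{ik}&S_{ik}\\\star&R_{ik}}\geq0$,
where
\begin{gather*}
Q_{i1}\triangleq\bm{\I&Y_i\hat K_i&\0\\
\star&\bar P_i&\x_i^{21}\hat K_i^\T Y_i^\T\\\star&\star&\bar\x_i^{11}\I},\quad
S_{i1}\triangleq\bm{\0&\0&\0\\\0&\bar P_i&\tilde K_i^\T\\\rho_i\I&\0&\0},\quad
R_{i1}\triangleq\diag(\bar P_i,\0,\0)-\lambda_{i1}\bar Q_{wi},\\
Q_{i2}\triangleq\diag(-\bar\y_{ii}^{22}\I,\bar\y_{ii}^{11}\I),\quad
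S_{i2}\triangleq\bm{\0&\0&\0&-\bar\y_{ii}^{22}\I&\0&\0\\
\bar\x_i^{11}\I&\0&\0&(\bar\y_{ii}^{21}-\x_i^{21})\I&\0&\0},\\
R_{i2}\triangleq\bm{\bar\x_i^{11}\I&\0&\0&\0&\0&\0\\
\star&\0&\0&\0&\0&\0\\
\star&\star&\0&\tilde K_{ii}&\0&\0\\
\star&\star&\star&\I&\0&-\hat K_{ii}^\T\\
\star&\star&\star&\star&\0&\0\\
\star&\star&\star&\star&\star&\0}
-\lambda_{i2}\diag(\bar Q_{wi},\bar Q_{wi}).
\end{gather*}
Let $K_i=\tilde K_i\bar P_i^{-1}$ and $\x_i^{11}=\bar\x_i^{11}/\rho_i$. Then,
for every model in $\Psi_i$, the subsystem \eqref{Eq:Closed} is
$\X_i$-dissipative and \eqref{Eq:Omega} holds.
\end{proposition}
\begin{proof}
The matrix $M_{i1}/\rho_i$ is that of Prop.~\ref{Pr:DataLocal}, with
$\hat K_i/\rho_i$, $\tilde K_i/\rho_i$, $\lambda_{i1}/\rho_i$ in place of
$\tilde K_i$, $\bar K_i$, $\lambda_i$. This gives dissipativity. Next, for any
vectors $e_1,\ldots,e_4$,
\[
\Omega_i[e_1,e_2,e_3,e_4]=M_{i2}[e_2,e_4,\theta_i(e_1),\theta_i(e_3)]
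+\lambda_{i2}\bar Q_{wi}[\theta_i(e_1)]+\lambda_{i2}\bar Q_{wi}[\theta_i(e_3)].
\]
Indeed, the gain blocks contribute
$2e_1^\T B_i\tilde K_{ii}e_3-2e_3^\T B_i\hat K_{ii}e_3$ to both sides, and the
scalar blocks agree term by term. The right side is nonnegative by
Lm.~\ref{Lm:Data}.
\end{proof}

\begin{remark}
The problems in \cite[Props.~3--7]{Source} have further sign constraints, such
as $\X_i^{11}>0$ and $Q_i>0$. These only shrink the feasible sets, so the
statements above cover all their solutions.
\end{remark}

\subsection{Data-Driven Global Co-design}\label{SubSec:Main}

Let all $\X_i^{11}>0$, and put $H\triangleq\Pi(\X^{11})^{-1}$. The matrices of
the co-design problem in \cite[Prop.~8]{Source} are
\begin{gather*}
Q\triangleq\bm{\Y^{11}&\0\\\star&-\Y^{22}},\qquad
S\triangleq\left[\begin{array}{ccc|ccc|ccc}
\Pi&\0&\0&\Y^{12}-\X_p^{12}&\0&\0&\0&\0&\0\\
\0&\0&\0&-\Y^{22}&\0&\0&\0&\0&\0\end{array}\right],\\
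R\triangleq\bm{\diag(H,\0,\0)-\lambda G&\tilde R_{12}&\0\\
\star&-\diag(\X_p^{22},\0,\0)&-\tilde R_{12}^\T\\
\star&\star&-\lambda G},\qquad
\tilde R_{12}\triangleq\bm{\0&\0&\0\\\0&\0&\0\\\bar K&\0&\0}.
\end{gather*}
(In \cite{Source}, $\Pi$ and $H$ are written $\X_p^{11}\bar\X^{11}$ and
$\bar\X_p^{11}$.) The three column groups of $S$ and $R$ have block sizes
$(n_x,n_x,n_u)$, $(n_y,n_x,n_u)$ and $(n_x,n_x,n_u)$. All entries are linear in
the decision variables $\bar K,\Y,\lambda,p_1,\ldots,p_N$. The problem
minimizes a cost $\|\bar K\|_1-\phi([p_i]_{i\in\N_N})+\psi(\Y)$ subject to
$\Y^{11}>0$, $\Y^{22}<0$ and
\begin{equation}\label{Eq:Main}
p_i>0\ \ \forall i\in\N_N,\qquad\lambda\geq0,\qquad
M\triangleq\bm{Q&S\\S^\T&R}\geq0 .
\end{equation}
The guarantee holds at every solution of \eqref{Eq:Main}, and so in particular
at a minimizer.

\begin{proposition}[{Main theorem, \cite[Prop.~8]{Source}}]\label{Pr:Main}
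Suppose that, for each $i\in\N_N$ and each model in $\Psi_i$, the subsystem
\eqref{Eq:Closed} is $\X_i$-dissipative, where $\X_i^{11}>0$. If
\eqref{Eq:Main} holds, then the network with $K_{ij}=p_i^{-1}\bar K_{ij}$ is
$\Y$-dissipative from $w$ to $z$ for every choice of models in
$\Psi_1\times\cdots\times\Psi_N$.
\end{proposition}
\begin{proof}
For any $w$, $y$, $\alpha=(a,a',a'')$ and $\beta=(b,b',b'')$, let $q=(w,-y)$
and $r=(\alpha,(y,\0,\0),\beta)$. Reading off the blocks of
$M[q,r]=Q[q]+2q^\T Sr+R[r]$ gives
\begin{equation}\label{Eq:Form}
\begin{aligned}
M[q,r]={}&\Y[w,y]+H[a]-\X_p^{22}[y]-\lambda G[\alpha]-\lambda G[\beta]\\
&+2(a-\X^{12}y)^\T\Pi w+2(a''-b'')^\T\bar Ky .
\end{aligned}
\end{equation}
Now fix consistent models, let $v$ satisfy \eqref{Eq:Coupling}, and choose
\[
\alpha=\theta(-\X^{11}v),\qquad\beta=\theta(\X^{12}y).
\]
Then $H[a]=\X_p^{11}[v]$ and $a''-b''=B^\T(a-b)$. By \eqref{Eq:Coupling}, the
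second line of \eqref{Eq:Form} is
\[
2(a-b)^\T(\Pi w+B\bar Ky)=2(a-b)^\T\Pi v=-2\X_p^{11}[v]-2v^\T\X_p^{12}y .
\]
So \eqref{Eq:Form} becomes
\[
\Y[w,y]-\X_p[v,y]=M[q,r]+\lambda G[\alpha]+\lambda G[\beta].
\]
The right side is nonnegative by \eqref{Eq:Main} and Lm.~\ref{Lm:Data}, and
Lm.~\ref{Lm:Sum} finishes the proof.
\end{proof}

\begin{remark}
The proof needs no rank or Slater condition, and no sign condition on $\Y$.
The subsystem storage functions may be non-quadratic and may depend on the
model. Either of Props.~\ref{Pr:DataLocal} and \ref{Pr:DataRefined}, solved
with $\X_i^{11}>0$, supplies the hypothesis on the subsystems.
\end{remark}

\subsection{Refined Global Co-design}\label{SubSec:Revisit}

This subsection is a supplement to the proof above. It concerns the feasible
set of \eqref{Eq:Main}, which is restricted by the last diagonal block of $R$:
every solution has $\lambda G\leq0$.

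\begin{proposition}\label{Pr:Zero}
Under Assumptions~\ref{As:Noise} and \ref{As:Rank}, if some $\Psi_i$ contains
more than one model, then every solution of \eqref{Eq:Main} has $\lambda=0$ and
$\bar K=\0$.
\end{proposition}
\begin{proof}
Suppose that $\lambda>0$. Then $\bar Q_{wi}\leq0$, so by Lm.~\ref{Lm:Data} the
vectors $\theta_i(a_i)$ of all models in $\Psi_i$ lie in $\ker\bar Q_{wi}$.
Assumption~\ref{As:Rank} determines $C_i$, so two distinct models differ in
$(A_i,B_i)$. Subtracting their vectors for a suitable $a_i$ gives
$(\0,d)\in\ker\bar Q_{wi}$ with $d\neq\0$. But the two assumptions give
$\bar Q_{wi}[\0,d]=Q_{wi}^{22}\big[\bm{X_i^\T&U_i^\T}d\big]<0$, a
contradiction. Thus $\lambda=0$, and the last diagonal block of $M$ vanishes.
As $M\geq0$, the whole last block column vanishes, and hence $\bar K=\0$.
\end{proof}

\begin{remark}
The set $\Psi_i$ contains more than one model whenever the recorded disturbance
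satisfies its bound strictly, since small changes of $A_i$ then preserve
\eqref{Eq:Consistent}. In that case, under the two assumptions,
\eqref{Eq:Main} cannot be combined with any prescribed nonzero coupling, such
as the line constraints of the microgrid in \cite[Sec.~V]{Source}.
\end{remark}

The proof of Prop.~\ref{Pr:Main} suggests a remedy. The gain $\bar K$ meets
$\alpha$ and $\beta$ only through their difference, so one copy of $G$ should
suffice. We also give each subsystem its own multiplier, as in
\cite{Steentjes2021}. Let $G_\lambda$ be defined like $G$, with
$\lambda_i\bar Q_{wi}$ in place of $\bar Q_{wi}$, and consider the LMI
\begin{equation}\label{Eq:Reduced}
F\triangleq\bm{\Y^{11}&\Y^{12}&\Pi&\0&\0\\
\star&\Y^{22}-\X_p^{22}+\X^{21}H\X^{12}&\X^{21}H&\0&\bar K^\T\\
\star&\star&H&\0&\0\\
\star&\star&\star&\0&\0\\
\star&\star&\star&\star&\0}-\diag(\0,\0,G_\lambda)\geq0 .
\end{equation}
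Its order is $3n_x+n_y+n_u$, whereas that of $M$ is $6n_x+2n_y+3n_u$.

\begin{proposition}\label{Pr:Reduced}
Proposition~\ref{Pr:Main} remains true if \eqref{Eq:Main} is replaced by
\eqref{Eq:Reduced} with $p_i>0$ and $\lambda_i\geq0$ for all $i\in\N_N$. Under
As.~\ref{As:Noise}, every solution of \eqref{Eq:Main} solves
\eqref{Eq:Reduced} with all $\lambda_i=\lambda$.
\end{proposition}
\begin{proof}
For $\gamma=(c,c',c'')$, we have
\begin{equation}\label{Eq:ReducedForm}
F[w,y,\gamma]=\Y[w,y]+H[c+\X^{12}y]-\X_p^{22}[y]-G_\lambda[\gamma]
+2c^\T\Pi w+2(c'')^\T\bar Ky .
\end{equation}
Take consistent models and $\gamma=\theta(-\X^{11}v-\X^{12}y)$, where $v$
satisfies \eqref{Eq:Coupling}. The last two terms add up to $2c^\T\Pi v$, and
we obtain $\Y[w,y]-\X_p[v,y]=F[w,y,\gamma]+G_\lambda[\gamma]$.
Lemmas~\ref{Lm:Data} and \ref{Lm:Sum} give the first claim.

For the second claim, let $w,y,\gamma$ be arbitrary, and form
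$\beta=\theta(\X^{12}y)$ from the true models. Since $\lambda G\leq0$ and
$\lambda G[\beta]\geq0$, we have $\lambda G\beta=\0$. With
$\alpha=\gamma+\beta$, the expression \eqref{Eq:Form} therefore equals
\eqref{Eq:ReducedForm}. Hence $F\geq0$.
\end{proof}

\section{Application to a Two-Node Network}\label{Sec:Example}

We check that \eqref{Eq:Reduced} can certify links where \eqref{Eq:Main}
cannot. Take two scalar subsystems with
\[
X_i=Y_i=\bm{1&0},\qquad\bar X_i=U_i=\bm{0&1},\qquad
Q_{wi}=\diag(\tfrac14,-1,-1),
\]
generated by $A_i=0$ and $B_i=C_i=1$. Both assumptions hold, and $\Psi_i$ is
the disc $A_i^2+(B_i-1)^2\leq\frac14$ with $C_i=1$. For $K_i=0$, every
consistent model is $\X_i$-dissipative with $\X_i=\diag(4,-1)$, because
$2(A_ix_i+v_i)^2-2x_i^2\leq4v_i^2-x_i^2$. By Prop.~\ref{Pr:Zero},
\eqref{Eq:Main} has no solution with $\bar K\neq\0$.

Now let $p_i=1$, $\lambda_i=\frac12$, $\Y=\diag(16\I,-\frac12\I)$,
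$\bar K_{11}=\bar K_{22}=0$ and $\bar K_{12}=\bar K_{21}=\frac18$. Write
$d_i=c_i''-c_i$, so that
$\bar Q_{wi}[c_i,c_i',c_i'']=\frac14c_i^2-(c_i')^2-d_i^2$. Then
\eqref{Eq:ReducedForm} equals
\[
\sum_{i\in\N_2}\Big(\big(4w_i+\tfrac14c_i\big)^2
+\big(\tfrac14c_i+\tfrac12y_{3-i}\big)^2
+\big(\tfrac14d_i+\tfrac12y_{3-i}\big)^2
+\tfrac7{16}d_i^2+\tfrac12(c_i')^2\Big)\geq0 .
\]
So \eqref{Eq:Reduced} holds, and the network with both links present is
$\Y$-dissipative for all consistent models.

\section{Conclusion}\label{Sec:Conclusion}

The design guarantees in \cite[Props.~3--8]{Source} follow from evaluating each
LMI at an explicit vector. For the data-driven co-design theorem, this takes
one identity and two elementary lemmas. The same identity leads to the smaller
condition \eqref{Eq:Reduced}, which can admit links when the models are
uncertain. We have shown that condition to be sufficient, and make no claim
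that it is necessary.

\end{document}
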